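# On the Rate of Convergence of the Electromagnetism-like Method with a Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The electromagnetism-like method (EM) minimizes a function over a box by moving a population of points along attraction-repulsion forces. We ask whether these forces make it faster than pure random search. We consider the version with one Gaussian perturbation per iteration and no local search, for functions with quadratic growth at an interior global minimizer. The answer depends on coincidences among the distances from the minimizer to the faces of the box. An integer covering program built from these distances bounds the exponent of the running time from above. The dual of its linear relaxation bounds the exponent from below, provided that the population has three points, or that distances between moving points are floored at a fixed positive value in the force calculation. Under this proviso the exponent is determined exactly on every cube. In dimension $n\geqslant2$, the expected time to reach accuracy $\varepsilon$ is of order $\varepsilon^{-n/2}$ for almost every position of the minimizer, but it is $\varepsilon^{-1+o(1)}$ on the main diagonals. An example shows that the proviso cannot be omitted.

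**Key words:** electromagnetism-like method, rate of convergence, first hitting time, structural bias

## 1. Introduction

A stochastic search method is usually shown to converge by checking that it keeps its best point and retains some chance of sampling every part of the feasible region [3, 9]. Pure random search has both properties. Such an argument therefore does not tell us whether the other operations of the method are of any use.

The electromagnetism-like method (EM) of Birbil and Fang [1] addresses the problem

$$\min\{f(x):x\in S\},\qquad S=\prod_{k=1}^n[l_k,u_k].\tag{1}$$

Birbil, Fang and Sheu [2] studied its convergence after removing the local search and adding a *perturbed point*. They perturb this point through its component forces, and they offer a Gaussian perturbation of any non-best point as a simpler alternative. We work with the Gaussian alternative, in the precise form given in Section 2.

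Suppose that $f$ grows quadratically at an interior global minimizer $x^*$, and let $T_\varepsilon$ be the number of iterations needed to find an $\varepsilon$-optimal point. The perturbed point alone gives $ET_\varepsilon=O(\varepsilon^{-n/2})$, the rate of pure random search. We know of no better upper bound for this method, and of no lower bound. Nor is an improvement to be expected at first sight, since the step lengths of EM do not shrink near $x^*$.

We show that the rate depends on where $x^*$ lies in the box. Let $S$ be a cube with center $\bar x$. Group the coordinates according to the value of $|x_k^*-\bar x_k|$, and let $n_1,\dots,n_s$ be the sizes of the groups. Then

$$ET_\varepsilon=\varepsilon^{-\gamma/2+o(1)},\qquad \gamma=\sum_{j=1}^s\min\{n_j,2\}.\tag{2}$$

The upper bound in (2) holds for every population of at least three points. The lower bound holds for three points, and for larger populations when the distances between moving points are floored at a fixed value $\delta>0$, however small. Under the same condition, EM is within a constant factor of pure random search for almost every position of $x^*$. On a main diagonal, however, $\gamma=2$ in every dimension $n\geqslant2$. For general boxes we obtain two exponents from a covering problem and its dual. They agree unless an associated graph has an odd cycle.

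Preferences of population-based methods for particular parts of the domain have been studied in [4, 5, 6], largely by experiment. Liang, Suganthan and Deb [7] warned that test functions whose minimizers have equal coordinates can be exploited. Our result exhibits an effect of this kind in EM and computes its exponent. The usual sphere, Rastrigin and Rosenbrock problems all have $\gamma=2$. Shifting every coordinate by the same amount, as in the test for center bias in [6], leaves $\gamma$ unchanged as long as the minimizer stays in the interior.

Section 2 describes the method, and Section 3 introduces the two exponents. The bounds are proved in Section 4, which ends with an example on the role of $\delta$. The last section lists the questions that remain open.

## 2. Review of the Method

Throughout, $n\geqslant2$ and $l_k<u_k$ for all $k$. The population consists of $m\geqslant3$ points $x^1,\dots,x^m$, which are initially distinct and interior to $S$. In each iteration the points are ranked by their objective values, with ties broken by index. The first is called $x^{best}$ and stays in place. Another point, $x^p$, is perturbed. We call the remaining $m-2$ points the *moving points*.

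### 2.1. CHARGES AND FORCES

As in [1, 2], the charges are

$$q^i=\exp\left(-n\,\frac{f(x^i)-f(x^{best})}{\sum_{j=1}^m[f(x^j)-f(x^{best})]}\right).\tag{3}$$

We set $q^i=1$ if the denominator vanishes. Thus $q^{best}=1$ and $e^{-n}\leqslant q^i\leqslant1$. The force on a moving point is

$$F^i=q^i\sum_{j\ne i}\pm\, q^j\,\frac{x^j-x^i}{r_{ij}^2},\tag{4}$$

where the sign is positive exactly when $j$ is ranked before $i$. For a parameter $\delta\geqslant0$, we put

$$r_{ij}=\begin{cases}\|x^j-x^i\|,& j\in\{best,p\},\\ \max\{\|x^j-x^i\|,\delta\},&\text{otherwise.}\end{cases}\tag{5}$$

The choice $\delta=0$ gives the original force. A positive $\delta$ is the overflow safeguard of [2, Section 4.4], applied only between two moving points. It has no effect when $m=3$.

### 2.2. MOVEMENT

A moving point $x=x^i$ draws an independent step length $\lambda$, uniform on $(0,1)$. It goes to $\Psi(v)$, where $v=\lambda F^i/\|F^i\|$ and

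$$\Psi_k(v_k)=x_k+R_kv_k,\qquad R_k=\begin{cases}u_k-x_k,&v_k>0,\\x_k-l_k,&v_k\leqslant0.\end{cases}\tag{6}$$

We call $R_k$ the *range* in coordinate $k$.

### 2.3. THE PERTURBED POINT

The Gaussian perturbation is described only briefly in [2, Section 3.2]. We implement it as follows.

ALGORITHM 1. One iteration of EM($m,\delta$)

1. Rank the points and compute their charges.
2. Choose $p$ uniformly among the $m-1$ non-best indices.
3. Replace $x^p$ by a Gaussian point $Z$ with mean $x^p$ and a fixed nonsingular covariance, conditioned to lie in $S$.
4. Compute (4) for the moving points, using the ranks and charges of line 1 and the new position of $x^p$.
5. Move all moving points simultaneously by (6).
6. Evaluate $f$ at the $m-1$ new points.

Each force has a density, as (12) below shows. Hence, with probability one, the forces are nonzero and the points remain distinct and interior.

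Our results do not cover the other perturbation of [2], which reweights the component forces. That rule never moves a population out of a hyperplane $x_k=\text{const}$, so it admits no bound on $T_\varepsilon$ that holds for all initial populations.

## 3. The Effect of the Box

We first explain informally where a gain can come from. The proofs do not rely on this explanation.

### 3.1. FOCUSING NEAR THE BEST POINT

Suppose that a moving point $x$ is at a small distance $d$ from the best point $b$, and that the other points are far away. The attraction of $b$ has size $1/d$, so the total force points at $b$ up to an angle $O(d)$. A step length $\lambda=sd$, with $s$ bounded, takes $x$ to a point $y$ with

$$y_k-b_k=(1-sR_k)(x_k-b_k)+O(d^2).$$

With probability of order $d^2$ we have $s=1/w+O(d)$ for a prescribed number $w$. Every coordinate with range $w+O(d)$ then drops from order $d$ to order $d^2$, however many such coordinates there are. The same algebra removes an eigenspace in Richardson's iteration [11].

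Repeated squaring reaches distance $r$ with probability about $r\cdot r^{1/2}\cdot r^{1/4}\cdots=r^2$. Thus each value of $w$ that is used costs a factor $r^2$, while each coordinate left to chance costs a factor $r$.

### 3.2. TWO EXPONENTS

The possible ranges at $x^*$ are the *face distances*, that is, the elements of the sets

$$W_k=\{x_k^*-l_k,\ u_k-x_k^*\},\qquad k=1,\dots,n.$$

For a set $W$ of face distances, let $U(W)=\{k:W_k\cap W=\emptyset\}$. Define

$$\overline\gamma=\min_W\ \big(2|W|+|U(W)|\big)\tag{7}$$

and

$$\underline\gamma=\max\Big\{\sum_k\mu_k:\ 0\leqslant\mu_k\leqslant1,\ \sum_{k:\,w\in W_k}\mu_k\leqslant2\ \text{ for every face distance }w\Big\}.\tag{8}$$

Let $G$ be the graph whose vertices are the face distances and whose edges are the two-element sets $W_k$.

LEMMA 1. *We have $\underline\gamma\leqslant\overline\gamma\leqslant2\underline\gamma$. If $G$ is bipartite, then $\underline\gamma=\overline\gamma$. This is so for every $x^*$ if $S$ has at most two distinct side lengths. For a cube, the common value is the number $\gamma$ in (2).*

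*Proof.* Problem (7) is the 0–1 version of

$$\min\Big\{2\sum_wy_w+\sum_kz_k:\ z_k+\sum_{w\in W_k}y_w\geqslant1\ \text{ for all }k,\ \ y,z\geqslant0\Big\},$$

and (8) is the dual of this linear program. Hence $\underline\gamma\leqslant\overline\gamma$.

Take a maximal set $I$ of coordinates such that each face distance belongs to at most two of the sets $W_k$, $k\in I$. Let $W$ consist of the face distances that belong to exactly two. Maximality gives $U(W)\subset I$, and so $2|W|+|U(W)|\leqslant2|I|\leqslant2\underline\gamma$.

If $G$ is bipartite, the constraint matrix is the transposed incidence matrix of a bipartite multigraph with unit rows and columns appended. It is therefore totally unimodular, and the linear program has an integral optimal solution [10, Chapter 19]. This gives $\underline\gamma=\overline\gamma$.

Color each edge $\{w,w'\}$ of $G$ by the side length $w+w'$. Distinct adjacent edges receive distinct colors, so an odd cycle requires three side lengths. For a cube, two sets $W_k$ are equal if their coordinates are in the same group, and are disjoint otherwise. Problem (7) then separates over the groups. □

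## 4. Convergence Rates

### 4.1. NOTATION AND ASSUMPTIONS

We assume that $f$ is Borel measurable, and that for an interior point $x^*$ of $S$ and constants $0<\kappa_1\leqslant\kappa_2$,

$$\kappa_1\|x-x^*\|^2\leqslant f(x)-f(x^*)\leqslant\kappa_2\|x-x^*\|^2,\qquad x\in S.\tag{9}$$

This holds for every $C^2$ function with a unique global minimizer that is interior and has a positive definite Hessian. There may be any number of local minima.

Let $Y_t$ be the population after $t$ iterations, and let $T_\varepsilon$ be the first $t$ for which $Y_t$ contains a point with $f(x)\leqslant f(x^*)+\varepsilon$. We translate so that $x^*=0$ and $f(x^*)=0$. Write $B(r)$ for the closed ball of radius $r$ about $0$, $h$ for the smallest face distance, $D$ for the diameter of $S$, and $\Lambda=\sqrt{\kappa_2/\kappa_1}$.

Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They may depend on $n$, $f$, $S$ and the parameters of the method, but not on $\varepsilon$ or the population.

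Given the population and $p$, the density $g$ of $Z$ satisfies

$$c\leqslant g\leqslant C\quad\text{on }S.\tag{10}$$

Put $\iota(z)=z/\|z\|^2$ and $b=x^{best}$. For a moving point $x=x^i$, the vector $F=F^i/q^i$ has the form

$$F=\iota(b-x)+H+\beta\,\iota(Z-x),\qquad e^{-n}\leqslant|\beta|\leqslant1.\tag{11}$$

Here $H$ comes from the other moving points, and neither $H$ nor $\beta$ depends on $Z$. The map $\iota$ is an involution whose Jacobian has modulus $\|z\|^{-2n}$. Thus the last term of (11) has density

$$\phi(\xi)=|\beta|^n\|\xi\|^{-2n}g\big(x+\beta\iota(\xi)\big).\tag{12}$$

By polar coordinates, the density of $v=\lambda F/\|F\|$ in the unit ball is

$$\|v\|^{1-n}\int_0^\infty\phi\Big(s\frac{v}{\|v\|}-\iota(b-x)-H\Big)s^{n-1}\,ds.\tag{13}$$

The *density on an event* $\mathcal E$ will mean the density of the measure $P(\,\cdot\,\cap\mathcal E)$. We also note a consequence of (6):

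$$v_k\ne0\ \text{ and }\ |\Psi_k(v_k)|\leqslant h/2\quad\Longrightarrow\quad R_k\geqslant h/2.\tag{14}$$

LEMMA 2. *Condition on the population, $p$ and $Z$, and let $y$ be the new position of a moving point. Then $P\{y\in B(r)\}\leqslant4r/h$ for all $r>0$. Moreover,*

$$P\{y\in B(r)\}\leqslant\frac{4r}{\rho}\,P\{y\in B(\rho)\}\qquad\text{if }2r\leqslant\rho\leqslant h/8.$$

*Proof.* The point $y$ is uniform on a segment. We may assume that $r\leqslant h/2$ and that the segment meets $B(r)$ in positive length. By (14), its length is at least $h/2$. At most $2r$ of this length lies in $B(r)$, which gives the first bound.

For the second bound, the segment is too long to be contained in $B(\rho)$. Its part inside $B(\rho)$ therefore has length at least $\rho-r\geqslant\rho/2$. □

### 4.2. THE UPPER BOUND

For the following construction, assume that $\overline\gamma<n$. Fix an optimal set $W=\{w_1>\dots>w_J\}$ in (7), which is then nonempty, and let $U=U(W)$.

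For $k\notin U$, choose $w(k)\in W\cap W_k$ and a sign $\sigma_k$ such that the face in the direction of $\sigma_k$ along coordinate $k$ is at distance $w(k)$. By optimality, every element of $W$ is chosen at least once. Define

$$A(d)=\{x:\ d/2\leqslant-\sigma_kx_k\leqslant d\ \text{ for }k\notin U,\quad|x_k|\leqslant d^2\ \text{ for }k\in U\}.$$

To a point $x^0\in A(d)$ we attach an ideal path $z^0,\dots,z^J$. Its coordinates in $U$ are zero. For $k\notin U$, they are

$$z_k^0=x_k^0,\qquad z_k^j=\Big(1-\frac{w(k)}{w_j}\Big)z_k^{j-1}.\tag{15}$$

Since the $w_j$ decrease, each factor that acts on a coordinate before it vanishes lies in $(0,1)$. Consequently, every nonzero $z_k^j$ has sign $-\sigma_k$ and size $\asymp d$. Also, $\|z^j\|\asymp d$ for $j<J$, and $z^J=0$.

LEMMA 3. *There are $c,d_*>0$ with the following property. Let $d\leqslant d_*$, let $z^0,\dots,z^J$ be as above, and let $1\leqslant j\leqslant J$. Let $i$ and $i'$ be distinct non-best indices. Suppose that*

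$$\|b\|\leqslant\Lambda\sqrt{2n}\,d^2,\qquad\|x^i-z^{j-1}\|_\infty\leqslant d^2,$$

*and that all non-best points other than $x^i,x^{i'}$ lie outside $B(h/8)$. Let $V$ be a Borel subset of $\{y:\|y-z^j\|_\infty\leqslant d^2\}$. Then, with probability at least $c\,d^{2-2n}\operatorname{vol}(V)$, the next iteration perturbs $x^{i'}$ to a point outside $B(d)$, moves $x^i$ into $V$, and moves all other moving points to positions outside $B(h/8)$.*

*Proof.* Condition on $p=i'$, which has probability $1/(m-1)$. Write $x=x^i$ and $z=z^{j-1}$. For small $d$ we have $H=O(1)$, $b-x=-z+O(d^2)$ and $\|b-x\|\asymp d$.

Fix $y\in V$ and put $v=\Psi^{-1}(y)$. If $z_k\ne0$, then

$$y_k-x_k=-w(k)z_k/w_j+O(d^2).$$

This number has sign $\sigma_k$, so $R_k=w(k)+O(d)$ and $v_k=-z_k/w_j+O(d^2)$. If $z_k=0$, then $y_k-x_k=O(d^2)$, and the same formula for $v_k$ holds. Hence

$$v=(b-x)/w_j+O(d^2).$$

Put $\omega=v/\|v\|$ and $s_0=1/\|b-x\|$. The vector $\omega$ is within $O(d)$ of the direction of $b-x$. Therefore $\|s_0\omega-\iota(b-x)-H\|\leqslant C_1$ for a constant $C_1$. Consider the values of $s$ with

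$$C_1+2/h\leqslant s-s_0\leqslant C_1+2/h+1.$$

For these, the vector $\xi=s\omega-\iota(b-x)-H$ satisfies $2/h\leqslant\|\xi\|\leqslant C$. The corresponding point $Z=x+\beta\iota(\xi)$ satisfies $c\leqslant\|Z-x\|\leqslant h/2$. It lies in $S\setminus B(d)$ when $d$ is small, and $\phi(\xi)\geqslant c$ by (10) and (12).

Restrict the integral (13) to these values of $s$. On the event $Z\notin B(d)$, the density at $v$ is then at least $c\|v\|^{1-n}s_0^{n-1}\geqslant c\,d^{2-2n}$. The ranges are at most $D$, so a bound of the same form holds for the density at $y$.

Finally, given $Z$, the step lengths are independent. By Lemma 2, each other moving point lands outside $B(h/8)$ with probability at least $1/2$. □

THEOREM 1. *Assume (9), and let $m\geqslant3$ and $\delta\geqslant0$. For every initial population and $0<\varepsilon\leqslant1/3$,*

$$ET_\varepsilon\leqslant C\min\Big\{\varepsilon^{-n/2},\ \varepsilon^{-\overline\gamma/2}\big(\log(1/\varepsilon)\big)^C\Big\}.\tag{16}$$

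*Proof.* By (9) and (10), the perturbed point is $\varepsilon$-optimal with probability at least $c\,\varepsilon^{n/2}$ in every iteration. This gives the first bound, and we may assume that $\overline\gamma<n$.

Let $\varepsilon$ be small and put $r=\sqrt{\varepsilon/(n\kappa_2)}$. Every point with $\|y\|_\infty\leqslant r$ is $\varepsilon$-optimal. Start from any population with $f(b)\leqslant2\varepsilon$, so that $\|b\|\leqslant\Lambda\sqrt{2n}\,r$. Define $d_\ell=r^{2^{-\ell}}$, and let $L$ be the largest index with $d_L\leqslant d_*$. Then

$$d_L>d_*^2,\qquad1\leqslant L\leqslant C\log\log(1/r).$$

Fix two non-best indices $i,i'$. We describe a sequence of $JL+1$ iterations that ends at an $\varepsilon$-optimal point.

In the first iteration, $x^i$ is perturbed into $A(d_L)$ and the moving points land outside $B(h/8)$. This has probability at least $c$, by (10) and Lemma 2.

There follow $L$ rounds, with $d=d_L,\dots,d_1$. A round begins with $x^i\in A(d)$ and follows the ideal path of this point by $J$ applications of Lemma 3. For $j<J$, we take $V$ to be the whole cube about $z^j$, which gives probability at least $c\,d^2$. For $j=J$, there are two cases.

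- If $d=d_\ell$ with $\ell\geqslant2$, take $V=A(d^2)=A(d_{\ell-1})$. Its volume is $\asymp d^{2n+2|U|}$, so the round has probability at least $c\,d_{\ell-1}^{J+|U|}$.
- If $d=d_1$, take $V=[-r,r]^n$. The round has probability at least $c\,r^J$.

Before the last iteration, every new point has norm at least $c\sqrt r$. Its objective value is at least $cr$, which exceeds $2\varepsilon$ for small $\varepsilon$. Thus the best point does not change, and the hypotheses of Lemma 3 hold throughout. The whole sequence has probability at least

$$c^{L+1}r^J\prod_{\ell=1}^{L-1}d_\ell^{J+|U|}\geqslant c^{L+1}r^{2J+|U|}=c^{L+1}r^{\overline\gamma}.$$

The best objective value never increases, so this estimate applies to successive blocks of $JL+1$ iterations after $T_{2\varepsilon}$. For $\varepsilon$ below a fixed threshold, it follows that

$$E(T_\varepsilon-T_{2\varepsilon})\leqslant C\varepsilon^{-\overline\gamma/2}\big(\log(1/\varepsilon)\big)^C.$$

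Add these inequalities for $\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to the threshold, and use the first bound in (16) from there on. □

### 4.3. THE LOWER BOUND

Call a vector $\mu$ *admissible* if

$$0<\mu_k\leqslant1\ \text{ for all }k,\qquad\sum_{k:\,w\in W_k}\mu_k<2\ \text{ for all }w.$$

Write $|\mu|=\sum_k\mu_k$. By mixing an optimal solution of (8) with $(1/n,\dots,1/n)$, we see that the supremum of $|\mu|$ over admissible vectors is $\underline\gamma$. In this subsection, constants may also depend on $\mu$.

The next lemma limits the frequency of visits to a small ball, whatever path leads to them.

LEMMA 4. *Suppose that $m=3$ or $\delta>0$, and let $\mu$ be admissible. There are $C>0$ and $0<\rho_*\leqslant h/8$ with the following property. If $0<\rho\leqslant\rho_*$ and $Y_0$ has a point in $B(\rho/\Lambda)$, then the expected number of new points generated in $B(\rho)$ during the first $N$ iterations is at most $m+CN\rho^{|\mu|}$.*

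*Proof.* By (9), the best point lies in $B(\rho)$ at all times. For a vector $a$ with all $a_k\geqslant\rho$, put

$$Q(a)=\prod_k[-a_k,a_k],\qquad a^\mu=\prod_ka_k^{\mu_k}.$$

Let $K_t(a)$ be the number of non-best points of $Y_t$ in $Q(a)$, and define

$$M_t=\sup_a\ \frac{EK_t(a)}{a^\mu}.\tag{17}$$

Both the old and the new best point lie in $Q(a)$. Hence $K_{t+1}(a)$ equals the number of new points generated in $Q(a)$ by iteration $t+1$. We shall prove that

$$M_{t+1}\leqslant\tfrac12M_t+C.\tag{18}$$

Since $M_0\leqslant m\rho^{-|\mu|}$, this gives $M_t\leqslant2^{-t}m\rho^{-|\mu|}+2C$. The lemma then follows by taking $a=(\rho,\dots,\rho)$ and summing over $t=1,\dots,N$.

Fix $a$. By (10), the perturbed point contributes at most $C\prod_k\min\{2a_k,D\}\leqslant Ca^\mu$ to $EK_{t+1}(a)$.

For a moving point $x$, let $y$ be its new position and let $d=\|b-x\|$. We estimate $P\{y\in Q(a)\}$ conditionally on $Y_t$ and $p$, then sum over the moving points and take expectations.

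The hypothesis on $m$ and $\delta$ gives $\|H\|\leqslant C$, and this is its only use. The density (12) vanishes for $\|\xi\|<e^{-n}/D$. It follows that

$$\xi:=F-\iota(b-x)\quad\text{has density at most }\ C(1+\|\xi\|)^{-2n}.\tag{19}$$

Choose $\alpha\in(0,1)$ such that $\alpha\leqslant\mu_k$ for all $k$ and $\sum_{k:\,w\in W_k}\mu_k\leqslant2-\alpha$ for all $w$. Let $\rho\leqslant\bar d\leqslant\min\{1,h/4\}$, where $\bar d$ will be fixed below. We divide the moves into three classes. The constants in the first two steps do not depend on $\bar d$.

**Step 1. Moves with $d<\rho$.** Here $x\in Q(2\rho,\dots,2\rho)$, so the expected number of such points is at most $CM_t\rho^{|\mu|}$. Let $\hat a=\max_ka_k$. Lemma 2 gives

$$P\{y\in Q(a)\}\leqslant\min\{1,C\hat a\}\leqslant C\hat a^{\alpha}.$$

Since $a_k\geqslant\rho$ and $\mu_k\geqslant\alpha$, we have $\rho^{|\mu|}\hat a^\alpha\leqslant\rho^\alpha a^\mu$. These moves therefore contribute at most

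$$C\bar d^{\,\alpha}M_ta^\mu.\tag{20}$$

**Step 2. Moves with $\rho\leqslant d<\bar d$ and $\|F\|\geqslant1/(2d)$.** Let $\Delta$ be the power of two with $\Delta\leqslant d<2\Delta$. Write

$$v=sd^2F=s(b-x)+sd^2\xi.$$

Given $F$, the variable $s$ is uniform on a subinterval of $[0,2/\Delta]$, with density $d^2\|F\|\leqslant d(1+\|\xi\|)$. Combine this with (19), and split the values of $\xi$ dyadically. The probability of a move in this class that ends in $Q(a)$ is at most

$$C\Delta\sum_{A=1,2,4,\dots}A^{1-2n}\int_0^{2/\Delta}\operatorname{vol}\big\{\xi\in[-A,A]^n:\ \Psi\big(s(b-x)+sd^2\xi\big)\in Q(a)\big\}\,ds.\tag{21}$$

Here (6) is used to define $\Psi$ on all of $\mathbb R^n$.

Fix $\Delta,A,s$ and put $\eta=sA\Delta^2$. Since $\|x\|\leqslant2d\leqslant h/2$, both slopes of $\Psi_k$ lie in $[h/2,D]$. The volume in (21) is therefore at most

$$CA^n\prod_k\min\Big\{1,\frac{a_k}{\eta}\Big\}\leqslant CA^n\prod_k\Big(\frac{a_k}{a_k+\eta}\Big)^{\mu_k}.\tag{22}$$

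We next locate the points $x$ for which this volume is nonzero. Each slope of $\Psi_k$ is within $2d$ of an element of $W_k$. Thus, for $\|\xi\|_\infty\leqslant A$, the image $y$ in (21) satisfies

$$y_k=b_k+(1-sw)(x_k-b_k)+O(\eta)\qquad\text{for some }w\in W_k.$$

We also have $|b_k|\leqslant a_k$ and $s\Delta|x_k-b_k|\leqslant2\eta$. Nonzero volume therefore implies

$$\theta_k|x_k-b_k|\leqslant C(a_k+\eta),\qquad\text{where }\ \theta_k=\min_{w\in W_k}|1-sw|+s\Delta.\tag{23}$$

In particular, $x$ lies in the deterministic box given by

$$|x_k|\leqslant C(a_k+\eta)/\min\{\theta_k,1\},\qquad k=1,\dots,n,\tag{24}$$

whose half-sides are at least $\rho$.

Suppose first that $s\leqslant2/h$. Let $w$ minimize $|1-sw|$ among all face distances. Distinct face distances have ratios bounded away from one, so $|1-sw'|\geqslant c$ for all $w'\ne w$. Hence $\theta_k\geqslant c$ if $w\notin W_k$. If $w\in W_k$, then $\theta_k\geqslant c(|1-sw|+\Delta)$, as one sees by considering $sw<1/2$ and $sw\geqslant1/2$ separately. The quantity $|1-sw|+\Delta$ is bounded above, so

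$$\prod_k\min\{\theta_k,1\}^{-\mu_k}\leqslant C(|1-sw|+\Delta)^{\alpha-2}.$$

Suppose next that $s>2/h$. Then $\theta_k\geqslant sh/2\geqslant1$ for all $k$. Some coordinate has $|x_k-b_k|\geqslant d/\sqrt n\geqslant\rho/\sqrt n$. For this coordinate, (23) gives

$$\max\{|x_k|,\rho\}\leqslant(1+\sqrt n)|x_k-b_k|\leqslant C(a_k+\eta)/s.$$

Thus $x$ lies in one of at most $n$ deterministic boxes, each obtained from (24) by replacing one half-side by $C(a_k+\eta)/s$. Only those with all half-sides at least $\rho$ are needed.

In both cases, (17) bounds the expected number of points $x$ with nonzero volume by

$$CM_t\,\Theta(s)\prod_k(a_k+\eta)^{\mu_k},\qquad\Theta(s)=\begin{cases}\sum_w(|1-sw|+\Delta)^{\alpha-2},&s\leqslant2/h,\\ s^{-\alpha},&s>2/h.\end{cases}\tag{25}$$

Since $0<\alpha<1$, we have $\int_0^{2/\Delta}\Theta(s)\,ds\leqslant C\Delta^{\alpha-1}$. The factors involving $\eta$ in (22) and (25) cancel. Summing (21) over $A$ and over the powers of two $\Delta<\bar d$, we obtain a contribution of at most

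$$CM_ta^\mu\sum_{\Delta<\bar d}\Delta^\alpha\sum_AA^{1-n}\leqslant C\bar d^{\,\alpha}M_ta^\mu.\tag{26}$$

Now fix $\bar d$ so small that (20) and (26) add up to at most $M_ta^\mu/4$. Set $\rho_*=\min\{\bar d,h/8\}$.

**Step 3. The remaining moves.** Either $d\geqslant\bar d$, so that $\iota(b-x)$ is bounded, or $\|F\|<1/(2d)$, so that $\|\xi\|\geqslant\|F\|$. By (19), the density of $F$ on this event is at most $C(1+\|F\|)^{-2n}$. Polar coordinates then bound the density of $v$ on this event by $C\|v\|^{1-n}$.

Let $\eta\in\{1,1/2,1/4,\dots\}$. The set of $v_k\in[-\eta,\eta]$ with $|\Psi_k(v_k)|\leqslant a_k$ has length at most $\min\{2\eta,4a_k/h\}$. This follows from (14) if $a_k\leqslant h/2$, and is trivial otherwise. Hence a move of the present class has $\eta/2<\|v\|\leqslant\eta$ and $y\in Q(a)$ with probability at most

$$C\eta^{1-n}\prod_k\min\{\eta,a_k\}\leqslant C\eta\prod_k\Big(\frac{a_k}{a_k+\eta}\Big)^{\mu_k}.$$

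This probability vanishes unless $|x_k|\leqslant a_k+D\eta$ for all $k$. The expected number of such points is at most

$$\min\Big\{m,\ CM_t\prod_k(a_k+\eta)^{\mu_k}\Big\}.$$

The contribution for this $\eta$ is thus at most $Ca^\mu\eta\min\{\eta^{-|\mu|},M_t\}$. Splitting the sum over $\eta$ at a number $\eta_0\in(0,1)$ gives

$$C\big(\eta_0M_t+\eta_0^{-|\mu|}\big)a^\mu.$$

Choose $\eta_0$ so that $C\eta_0\leqslant1/4$. Adding all the contributions proves (18). □

THEOREM 2. *Assume (9), suppose that $m=3$ or $\delta>0$, and let $\mu$ be admissible. For every $\varepsilon>0$, every initial population without an $\varepsilon$-optimal point, and every $N\geqslant1$,*

$$P\{T_\varepsilon\leqslant N\}\leqslant C\sqrt\varepsilon\,N^{1/|\mu|}.\tag{27}$$

*In particular, $ET_\varepsilon\geqslant c\,\varepsilon^{-|\mu|/2}$.*

*Proof.* Put $r=\sqrt{\varepsilon/\kappa_1}$ and $\rho=\rho_*N^{-1/|\mu|}$. All $\varepsilon$-optimal points lie in $B(r)$. We may assume that $2r\leqslant\rho/\Lambda$, since otherwise (27) is trivial for a large enough $C$.

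Count the new points generated in $B(\rho/\Lambda)$ during the first $N$ iterations. Up to and including the first time the population meets this ball, there are at most $m$ of them. From that time on, Lemma 4 applies by the strong Markov property. The expected count is therefore at most $2m+CN\rho^{|\mu|}\leqslant C$.

For each new point, the conditional probability of landing in $B(r)$ is at most $Cr/\rho$ times that of landing in $B(\rho/\Lambda)$. This is Lemma 2 for a moving point, and it follows from (10) for the perturbed point. The expected number of new points in $B(r)$ is thus at most $Cr/\rho$, which proves (27).

For the last assertion, take $N=\lfloor(2C\sqrt\varepsilon)^{-|\mu|}\rfloor$. Then $P\{T_\varepsilon>N\}\geqslant1/2$, and so $ET_\varepsilon\geqslant(N+1)/2$. □

### 4.4. EXACT RATES

THEOREM 3. *Assume (9), suppose that $m=3$ or $\delta>0$, and fix an initial population that does not contain $x^*$. With probability one,*

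$$\frac{\underline\gamma}{2}\leqslant\liminf_{\varepsilon\downarrow0}\frac{\log T_\varepsilon}{\log(1/\varepsilon)}\leqslant\limsup_{\varepsilon\downarrow0}\frac{\log T_\varepsilon}{\log(1/\varepsilon)}\leqslant\frac{\overline\gamma}{2}.\tag{28}$$

*The same inequalities hold with $ET_\varepsilon$ in place of $T_\varepsilon$. Moreover:*

(a) *If $G$ is bipartite, the limits exist and equal $\overline\gamma/2$. In particular, (2) holds on every cube.*

(b) *If the sets $W_k$ are pairwise disjoint, then $ET_\varepsilon\asymp\varepsilon^{-n/2}$ as $\varepsilon\downarrow0$. In every box, this condition holds for almost every position of $x^*$.*

*Proof.* The bounds for the expectation follow from Theorems 1 and 2.

Take $\varepsilon=2^{-j}$ and $\tau>0$. By Markov's inequality and (16), the events $T_\varepsilon>\varepsilon^{-\overline\gamma/2-\tau}$ have summable probabilities. By (27), so do the events $T_\varepsilon\leqslant\varepsilon^{-|\mu|/2+\tau}$, for each admissible $\mu$. The Borel–Cantelli lemma and the monotonicity of $T_\varepsilon$ now give (28).

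Part (a) follows from Lemma 1. In part (b), the vector $\mu=(1,\dots,1)$ is admissible, so Theorem 2 matches the first bound in (16). Two sets $W_k$ can intersect only when $x^*$ lies on one of finitely many hyperplanes. □

### 4.5. THE ROLE OF THE DISTANCE FLOOR

When $m\geqslant4$ and $\delta=0$, two moving points can drive each other into a corner. There they line up with the diagonal of the box, and one of them can then be thrown along it. The following example shows that this can beat the lower bound.

PROPOSITION 1. *For every sufficiently large $n$, there are a box and a $C^\infty$ function satisfying (9), with pairwise disjoint sets $W_k$, for which EM($4,0$) has $ET_\varepsilon=O(\varepsilon^{-40\sqrt n})$.*

*Proof.* In this proof the origin is a corner of the box. Take $S=\prod_k[0,u_k]$ with distinct $u_k\in[1,2]$, and let $x^*=u/(2\sqrt n)$. For $n\geqslant4$, all $2n$ face distances are distinct.

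Choose a smooth $f$ that is positive away from $x^*$, equals $\|x-x^*\|^2$ near $x^*$, and equals

$$1+e^{-1/x_1}\sin(n\log x_1)$$

near the origin, with value $1$ at $x_1=0$. Call a point near the origin *high* if $f>1$ there, and *low* if $f<1$.

After a bounded expected time, the best point is near $x^*$ and stays there. For two non-best points $x,y$, put

$$\zeta=\|x\|+\frac{\|y\|}{\|x\|},\qquad\chi=\log\frac{\max_kx_k}{\min_kx_k},\qquad\Phi=\chi+A\zeta,$$

where $A\geqslant1$ will be chosen below.

With probability at least $c$, two iterations produce a high point $x$ and a low point $y$ for which $\Phi$ is below a prescribed constant. Indeed, we may perturb one point into a small ball of high points near the corner and the diagonal. We then perturb a second point into a small ball of low points much nearer the corner, while the first takes a short step.

Call an iteration *quiet* if the third non-best point is perturbed and lands at distance at least $c_1$ from the origin. By (10), we can choose $c_1$ so that this has probability at least $1/6$.

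Consider a quiet iteration with $x$ high, $y$ low and $\Phi$ small. Their mutual force dominates, so both force directions are $-x/\|x\|+O(\zeta)$. The components of these directions, and those of $x/\|x\|$, have absolute values in $[0.9,1.1]/\sqrt n$.

Require the step length of $x$ to lie in $[1/4,1/2]$, and that of $y$ in $[3/4,1]$. Each coordinate of $x$ is then multiplied by a factor in $[1-0.55/\sqrt n,\ 1-0.225/\sqrt n]$. Each coordinate of $y$ is multiplied by at most $1-0.675/\sqrt n$. Using primes for the new values, we get

$$\zeta'\leqslant(1-0.125/\sqrt n)\,\zeta.$$

Furthermore, if $\lambda$ is the step length of $x$, then

$$\log x_k'=\log\|x\|+\varphi\big(\log(x_k/\|x\|)\big)+O(\zeta),\qquad\varphi(s)=s+\log(1-\lambda e^s).$$

On the relevant interval, $0\leqslant d\varphi/ds\leqslant1-0.225/\sqrt n$. Hence

$$\chi'\leqslant(1-0.225/\sqrt n)\,\chi+C_2\zeta.$$

With $A=\max\{1,40\sqrt n\,C_2\}$, it follows that $\Phi'\leqslant(1-0.1/\sqrt n)\,\Phi$.

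We can also prescribe whether each point becomes high or low. As a step length crosses its interval of length $1/4$, the phase $n\log x_1'$ or $n\log y_1'$ changes at a speed between $0.9\sqrt n$ and $1.2\sqrt n$. Either sign of the sine is therefore obtained on a set of step lengths of measure at least

$$\frac{0.1125\sqrt n-\pi}{1.2\sqrt n}\geqslant\frac1{16}$$

for large $n$. Thus a contracting quiet iteration with prescribed outcomes has probability at least $1/(6\cdot16^2)=1/1536$.

Let $r=\sqrt\varepsilon$, and perform $10\sqrt n\log(1/r)+O(1)$ such iterations, so that $\Phi$ becomes a sufficiently small multiple of $r$. Keep $x$ high and $y$ low until the last of them, and then make $x$ low and $y$ high.

In the next quiet iteration, $x$ is repelled in the direction $(1,\dots,1)/\sqrt n+O(\Phi)$. It lands at $\lambda u/\sqrt n+O(\Phi)$. This point is within $r$ of $x^*$ if $|\lambda-1/2|\leqslant r/4$.

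Since $10\log1536<74$, the entire attempt succeeds with probability at least $c\,r^{1+74\sqrt n}$. It takes $O(\log(1/r))$ iterations, and repeating it gives the stated bound. □

For $n>6400$ we have $40\sqrt n<n/2$. The condition "$m=3$ or $\delta>0$" therefore cannot be removed from Theorems 2 and 3.

## 5. Conclusion

We have studied EM with a Gaussian perturbation and no local search, for functions with quadratic growth at an interior minimizer. For three points, or with a positive floor on the distances between moving points, we have found the exact exponent of the running time on every box with at most two side lengths. In this setting the forces improve on pure random search by at most a constant factor for almost every position of the minimizer. On the diagonals of a cube they make the exponent independent of the dimension. Numerical comparisons involving EM should therefore shift the coordinates of the minimizer by amounts of different magnitudes.

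The results are asymptotic in $\varepsilon$, and their constants depend on the dimension. When $G$ has an odd cycle, we have determined the exponent only within a factor of two. When $m\geqslant4$ and $\delta=0$, we do not know whether the lower bound holds for well-behaved objectives such as convex quadratics. Minimizers on the boundary, and the force-reweighting perturbation of [2], also remain to be studied.
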